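\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condi}{Condition}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Exact Constants in Guessing Subject to a Per-Letter Distortion Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Saito and Matsushima bounded the normalized logarithm of the optimal moment of guessing subject to distortion by a minimum R\'enyi entropy. At blocklength $n$, their two bounds are $\ln n+O(1)$ apart. We determine both quantities up to $o(1)$ for a class of finite-alphabet memoryless sources under a per-letter distortion constraint, which includes additive distortion at level zero. The main assumption is that the acceptable reproductions of some source letter split into those of two other letters. We also impose a regularity condition and a non-lattice condition. The result extends to side information. Its key ingredient is a non-asymptotic converse showing that, for these sources, no list of guesses covers a type class appreciably better than a random list. We also determine the constant for the uniform binary source with erasures, and show that structured lists attain a strictly smaller constant over every larger finite field.
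\end{abstract}

\section{Introduction}
\subsection{Prior Work and Research Motivation}
In guessing subject to distortion, a guesser submits reproductions one after another until one of them is close enough to an unknown $X$. The cost is $\E[G(X)^\rho]$, where $G(X)$ counts the submissions and $\rho>0$. The following results are closest to ours.
\begin{itemize}
\item[1)] Arikan \cite{Arikan} related the cost of lossless guessing to the {\it R\'enyi entropy}, and Sason and Verd\'u \cite{SV} tightened his bounds. Arikan and Merhav \cite{AM} found the {\it exponent} of the lossy problem for memoryless sources.
\item[2)] Saito and Matsushima \cite{SM} gave {\it one-shot} bounds for the lossy problem in terms of the least R\'enyi entropy of an acceptable reproduction. Kuzuoka \cite{Kuz} bounded the cost of independent random guesses by the same quantity.
\item[3)] For the related problem of lossy compression of finite memoryless sources, Tan \cite{Tan} and Fan \cite{Fan} obtained the {\it logarithmic terms} for fixed-length and variable-length codes, respectively. Their expansions leave the constant term undetermined.
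\end{itemize}

There is a common obstacle at the constant term. Suppose that some distortion balls have total probability $\mu$. The union bound shows that they leave at least $1-\mu$ uncovered, while random balls leave about $e^{-\mu}$. For guessing moments this discrepancy is a factor $\Gamma(2+\rho)$, and it does not vanish with the blocklength. We are led to the following question.
\begin{itemize}
\item[($\clubsuit$)] For a lossy problem on finite alphabets, can the two bounds of \cite{SM} be replaced by an equality with a vanishing remainder?
\end{itemize}
We show that they can, for a class of sources under a per-letter constraint.

\subsection{Contributions}
First, we prove a non-asymptotic converse that replaces $1-\mu$ by $e^{-\mu}$, up to explicit error terms (Theorem \ref{cover}). It requires three source letters such that the acceptable set of one is the disjoint union of those of the other two.

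Second, for memoryless sources that also satisfy a regularity condition and a non-lattice condition, we show that the optimal moment is $(\Gamma(1+\rho)K+o(1))e^{nE}$, with single-letter constants $E$ and $K$. We also show that the gap in \cite{SM} equals $\frac12\ln n$ plus an explicit constant plus $o(1)$ (Theorem \ref{main}). Both statements extend to side information (Theorem \ref{side}).

Third, we show that random guessing is not always optimal (Theorem \ref{erasure}). For a uniform source with erasures it attains the best constant over $\mathbb{F}_2$, but not over any larger finite field.

The bounds of \cite{SM} hold for every source, whereas ours are exact on the class just described. We do not determine the constant for additive distortion at a positive level.

\subsection{Organization of the Paper}
Section \ref{setup} fixes the notation, and Sec.\ \ref{prev} recalls the theorem that we sharpen. The results are stated in Sec.\ \ref{results} and proved in Sec.\ \ref{proofs}. Section \ref{ext} adds side information. The appendix proves two lemmas and Theorem \ref{erasure}.

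\section{Problem Setup}\label{setup}
All logarithms are natural. Fix $\rho>0$ and put $\alpha=1/(1+\rho)$. Let $\mathcal X$ and $\hat{\mathcal X}$ be finite, let $d:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$, and let $D\ge0$. The {\it acceptable set} of a letter $x$ is
\[
\B(x):=\{y\in\hat{\mathcal X}:d(x,y)\le D\},
\]
which we assume to be nonempty. The source $X^n$ is i.i.d.\ with a law $P$ of full support.

A word $y^n$ is {\it accepted} for $x^n$ if $y_i\in\B(x_i)$ for every $i$. Thus the block distortion is $\max_i d(x_i,y_i)$. For $D=0$ this is the same constraint as for the additive distortion $\sum_i d(x_i,y_i)$.

\begin{defi}
A guessing strategy is a sequence of words that contains an accepted word for every $x^n$. Let $G$ be the index of the first word accepted for $X^n$. Define
\[
M_n:=\min\E[G^\rho],\qquad \varepsilon_n(t):=\min\PP[G>t]\quad(t\ge0),
\]
where both minima are over all strategies.
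\end{defi}

\begin{defi}[\cite{SM}]
Let $H_\alpha(\hat X^n)=\frac1{1-\alpha}\ln\sum_{y^n}P_{\hat X^n}(y^n)^\alpha$. Then $\HH^D_\alpha(X^n)$ is the infimum of $H_\alpha(\hat X^n)$ over all $P_{\hat X^n|X^n}$ under which $\hat X^n$ is accepted almost surely.
\end{defi}

\section{Previous Study}\label{prev}
Applied to a block, the main bounds of Saito and Matsushima read as follows.
\begin{theorem}[\cite{SM}]
For every $n$,
\begin{align}
0\le \HH^D_\alpha(X^n)-\frac1\rho\ln M_n\le\ln\log_2\bigl(1+\min\{|\mathcal X|,|\hat{\mathcal X}|\}^n\bigr).\label{old}
\end{align}
The same holds with side information, with the Arimoto--R\'enyi conditional entropy in place of $H_\alpha$.
\end{theorem}

\section{Main Results}\label{results}
\subsection{Non-Asymptotic Converse Bound}
\begin{condi}[Splitting]\label{c1}
There are letters $a_0,a_+,a_-\in\mathcal X$ such that $\B(a_0)$ is the disjoint union of $\B(a_+)$ and $\B(a_-)$.
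\end{condi}

The simplest example is a binary source in which some bits are erased and may be reproduced arbitrarily \cite{MY}.

Fix $0<\delta<1/2$. Call an accepted word {\it unbalanced} if, among the positions where $x_i=a_0$, the fraction with $y_i\in\B(a_+)$ lies outside $[\delta,1-\delta]$. Let $N$ be the number of accepted words among the first $\lfloor t\rfloor$ guesses, and let $N'$ be the number of these that are unbalanced.

\begin{theorem}\label{cover}
Assume Condition \ref{c1} and $n\ge3$. Let $\mathcal T$ be a type class in which each of $a_0,a_+,a_-$ occurs at least $\delta n$ times. For any strategy and any $t$, put $\mu=\E[N\mid X^n\in\mathcal T]$ and $\mu'=\E[N'\mid X^n\in\mathcal T]$. Then
\begin{align}
\PP[G>t\mid X^n\in\mathcal T]\ge e^{-\mu}-\mu'-\gamma_n(1+\mu),\qquad \gamma_n:=\frac{10\ln n}{\delta^2n^{1/3}}.\label{eqcover}
\end{align}
\end{theorem}

\subsection{Asymptotics for a Stationary Memoryless Source}
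Let $Q$ be a distribution on $\hat{\mathcal X}$ that attains
\[
E:=\min_Q\ln\E\bigl[Q(\B(X))^{-\rho}\bigr].
\]
Define
\begin{align*}
\jmath(x)&:=-\ln Q(\B(x)), & \tilde P(x)&:=P(x)e^{\rho\jmath(x)-E},\\
W(y|x)&:=Q(y)e^{\jmath(x)}\one\{y\in\B(x)\}, & c(y)&:=\sum_{x:\,y\in\B(x)}\tilde P(x)e^{\jmath(x)}.
\end{align*}
Optimality of $Q$ means that $c(y)\le1$, with equality when $Q(y)>0$. Hence $Y\sim Q$ when $(X,Y)\sim\tilde P\times W$. We write $\tE$ for expectation under this law and its products. Let $R$ and $V$ be the mean and variance of $\jmath(X)$ under $\tilde P$.

\begin{condi}[Regularity]\label{c2}
The minimizer $Q$ is unique, and $c(y)<1$ whenever $Q(y)=0$.
\end{condi}

\begin{condi}[Non-lattice]\label{c3}
The numbers $\jmath(x)-\jmath(x')$, over pairs with $Q(\B(x)\cap\B(x'))>0$, generate a dense subgroup of $\mathbb R$.
\end{condi}

\begin{remark}
Suppose that every singleton and at least one two-element set occur as acceptable sets. Then Condition \ref{c1} holds. Condition \ref{c2} also holds, since $\E[Q(\B(X))^{-\rho}]$ has a positive definite Hessian and diverges at the boundary of the simplex.

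In this case Condition \ref{c3} holds for almost every $P$. Indeed, $q=Q(\B(a_+))/Q(\B(a_0))$ is analytic in $P$, and it tends to $1$ or $0$ as $P$ concentrates on $a_+$ or $a_-$. It therefore avoids, almost everywhere, the countably many values for which $\ln q/\ln(1-q)$ is rational.
\end{remark}

We now define the constant. Let $k=|\mathrm{supp}\,Q|-1$. The map $v\mapsto\tE[v(Y)|X]$ is injective on centered functions, since otherwise $Q(1+\epsilon v)$ would be another minimizer. Its singular value decomposition gives centered vectors $u(X),v(Y)\in\mathbb R^k$ with identity covariance, and a matrix $\Lambda=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$ with $0<\sigma_i\le1$, such that
\[
\tE[v(Y)|X]=\Lambda u(X),\qquad \tE[u(X)|Y]=\Lambda v(Y).
\]
Since $\jmath(a_\pm)>\jmath(a_0)\ge0$, we have $R,V>0$. Put
\[
b:=\frac{\tE[\jmath(X)u(X)]}{\sqrt V},\qquad r:=|b|^2,\qquad \omega:=1-\frac{\rho r}{1+\rho}.
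\]
Here $r<1$. If $r=1$, then $\jmath$ would be an affine function of $W(\cdot|x)$. This is impossible because $W(\cdot|a_0)$ is a mixture of $W(\cdot|a_+)$ and $W(\cdot|a_-)$, while $\jmath(a_0)<\jmath(a_\pm)$.

Finally, set
\begin{align}
A:=(1+\rho)I+\frac{bb^{\top}}{1-r},\qquad
K(S):=\sqrt{\frac{\omega\,(\det S)^\rho}{(1-r)\det(A-\rho S^{-1})}},\qquad K:=\min_S K(S),\label{K}
\end{align}
where $S$ ranges over symmetric matrices with $S\succeq I-\Lambda^2$ and $S\succ\rho A^{-1}$.

\begin{theorem}\label{main}
Under Conditions \ref{c1}--\ref{c3}, as $n\to\infty$,
\begin{align}
M_n&=\bigl(\Gamma(1+\rho)K+o(1)\bigr)e^{nE},\label{moment}\\
\HH^D_\alpha(X^n)-\frac1\rho\ln M_n&=\frac12\ln(2\pi\omega Vn)+\frac{1+\rho}{2\rho}\ln(1+\rho)+o(1).\label{gap}
\end{align}
\end{theorem}

\begin{remark}
Without the constraint $S\succeq I-\Lambda^2$, the minimizer is $S=I-bb^\top/((1+\rho)\omega)$; see Appendix \ref{appgauss}. Therefore
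\[
K=\Bigl(\frac{1-r}{\omega}\Bigr)^{\rho/2}\quad\text{if}\quad\sum_i\frac{b_i^2}{\sigma_i^2}\le(1+\rho)\omega.
\]
In all cases $0<K\le K(I)=\sqrt\omega$. Guesses drawn independently from $Q^n$ give the constant $\Gamma(1+\rho)$, so they are suboptimal when $b\ne0$. The optimal strategy lets the composition of its guesses drift, because the number of failures so far carries information about the source type.
\end{remark}

\subsection{Uniform Sources with Erasures}
Let $\hat{\mathcal X}=\mathbb F_q$ and $0<\beta<1$. With probability $\beta$, the source letter is an erasure and every reproduction is acceptable. Otherwise it is uniform on $\mathbb F_q$ and must be reproduced exactly. These sources are lattice, and Condition \ref{c1} holds only for $q=2$.

\begin{theorem}\label{erasure}
Let $\bar M_n=M_n/(\beta+(1-\beta)q^\rho)^n$. If $q=2$, then $\bar M_n\to\Gamma(1+\rho)$. For every prime power $q\ge3$, we have $\limsup_n\bar M_n<\Gamma(1+\rho)$.
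\end{theorem}

\section{Proofs of Main Results}\label{proofs}
\subsection{Proof of Converse Bound (\ref{eqcover})}
We reveal the last few occurrences of $a_+$ one at a time, and compare the failure probability with its value for independent guesses. The comparison requires that the guesses be eliminated together at least as often as independent ones. By Condition \ref{c1}, being eliminated together by $a_+$ is the same as surviving $a_-$ together. A group that does this too rarely has already been removed by the occurrences of $a_-$. The comparison is in the spirit of Slepian's inequality \cite{Slepian}, and the last observation is inspired by Talagrand's positivity principle \cite{Tal}.

{\it Step 1: Reduction.}
We may assume $\gamma_n<1$. Condition on the positions and values of all letters other than $a_0,a_\pm$. By Jensen's inequality it suffices to prove (\ref{eqcover}) under this conditioning.

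Let $\Omega$ be the set of remaining positions, and let $n_0,n_+,n_-$ be the counts of the three letters. The positions of $a_+$ and $a_-$ can be generated as two ordered samples from $\Omega$, drawn without replacement. Discard the guesses that cannot be accepted. For each remaining guess $j$, let $\A_j\subset\Omega$ be the set of positions where its letter lies in $\B(a_+)$. This guess is accepted if and only if $\A_j$ contains every $a_+$ and no $a_-$.

Put $q_j=(|\A_j|-n_+)/n_0$. An accepted guess is unbalanced exactly when $q_j\notin[\delta,1-\delta]$. By the union bound, discarding such guesses costs at most $\mu'$. Since $e^{-\mu}-\gamma_n(1+\mu)$ decreases in $\mu$, we may now assume that every $q_j$ lies in $[\delta,1-\delta]$. Set
\[
L=\lceil\delta^{-1}\ln n\rceil,\qquad h=\lceil n^{2/3}\rceil,\qquad\eta=h/n_0.
\]
The assumption $\gamma_n<1$ gives $L,h\le\delta n$.

{\it Step 2: Comparison with independent guesses.}
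For $0\le l\le L$, let $\mathcal F_l$ reveal all positions of $a_-$ and all but the last $l$ sampled positions of $a_+$. Let $T_l$ be the set of guesses consistent with $\mathcal F_l$. A guess $j\in T_l$ is accepted with conditional probability
\[
p_{j,l}=\prod_{i=1}^l\frac{q_jn_0+i}{n_0+i}\le(1-\delta/2)^l.
\]
Define $\Phi_l=\prod_{j\in T_l}(1-p_{j,l})$. Then $\Phi_0$ is the indicator that no guess is accepted. We have $\E\sum_{j\in T_L}p_{j,L}=\mu$ and $0\le e^{-p}-(1-p)\le p^2$. Jensen's inequality therefore gives
\begin{align}
\E\Phi_L\ge e^{-\mu}-\mu n^{-1/2}.\label{start}
\end{align}

Fix $l\ge1$, and write $p_j=p_{j,l-1}$ and $F=n_0+l$. For a nonempty set $\mathcal I$ of guesses, define the deterministic number
\[
\nu(\mathcal I):=\frac{|\Omega\setminus\bigcup_{j\in\mathcal I}\A_j|-n_-}{F}.
\]
Put $\nu(\emptyset)=1$ and $\nu_j=\nu(\{j\})$. If $\mathcal I\subset T_l$, then $\nu(\mathcal I)$ is the conditional probability that the next $a_+$ eliminates every member of $\mathcal I$. Also $p_{j,l}=p_j(1-\nu_j)$ and $1-\nu_j\ge\delta$.

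Let $\mathcal I^*$ contain each $j\in T_l$ independently with probability $p_j$. Expanding the products gives
\[
\E\Phi_{l-1}=\E\,\nu(\mathcal I^*),\qquad \E\Phi_l=\E\prod_{j\in\mathcal I^*}\nu_j.
\]
Call $\mathcal I$ {\it deficient} if $\nu(\mathcal I)<\prod_{j\in\mathcal I}\nu_j-2\eta$. Then
\begin{align}
\E\Phi_l-\E\Phi_{l-1}\le2\eta+\PP[\mathcal I^*\text{ is deficient}].\label{step}
\end{align}

{\it Step 3: Deficient sets rarely survive.}
Obtain $\mathcal H$ from $\mathcal F_l$ by hiding the last $h$ sampled positions of $a_-$. Let $\mathcal I$ be nonempty and consistent with $\mathcal H$. If $\nu(\mathcal I)<0$, it cannot be contained in $T_l$. Otherwise
\[
\PP[\mathcal I\subset T_l\mid\mathcal H]=\prod_{i=1}^h\frac{\nu(\mathcal I)F+i}{F+i},
\]
and each factor lies in $[\nu(\mathcal I),\nu(\mathcal I)+\eta]$. For deficient $\mathcal I$ we have $\nu(\mathcal I)+\eta\le(1-\eta)\prod_{j\in\mathcal I}\nu_j$. Applying the formula to $\mathcal I$ and to its singletons yields
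\[
\PP[\mathcal I\subset T_l\mid\mathcal H]\le e^{-\eta h}\prod_{j\in\mathcal I}\PP[j\in T_l\mid\mathcal H].
\]
Multiply by $\prod_{j\in\mathcal I}p_j$ and sum over deficient sets. With $Z=\sum_jp_j\PP[j\in T_l\mid\mathcal H]$, we obtain
\[
\PP[\mathcal I^*\text{ is deficient}\mid\mathcal H]\le\min\{1,e^{Z-\eta h}\}\le\frac{1+Z}{\eta h}.
\]
The last inequality follows from convexity of the exponential for $0\le Z\le\eta h$. Moreover, $\E Z\le\mu/\delta$ because $p_j\le p_{j,l}/\delta$.

Summing (\ref{step}) over $l$ and using (\ref{start}), we conclude that
\[
\E\Phi_0\ge e^{-\mu}-\mu n^{-1/2}-L\Bigl(\frac{2h}{n_0}+\frac{(1+\mu/\delta)n_0}{h^2}\Bigr)\ge e^{-\mu}-\gamma_n(1+\mu).
\]
Here we used $L\le2\delta^{-1}\ln n$, $n^{2/3}\le h\le2n^{2/3}$, and $\delta n\le n_0\le n$. This proves Theorem \ref{cover}.

\subsection{Notation and Two Lemmas}\label{notation}
Assume Conditions \ref{c1}--\ref{c3}. Define
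\[
J=\sum_{i=1}^n\jmath(X_i),\quad s(t)=\frac{\ln t-nR}{\sqrt{nV}},\quad\zeta_n=s(e^J),\quad
\xi_n=\frac1{\sqrt n}\sum_{i=1}^nu(X_i),\quad\tau_n=\frac1{\sqrt n}\sum_{i=1}^nv(y_i),
\]
with $v(y)=0$ when $Q(y)=0$. Note that $P^n=e^{nE-\rho J}\tilde P^n$.

Words containing a letter with $c(y)=0$ are never accepted, and we ignore them. For any other word, let $\E_{y^n}$ denote expectation when the $X_i$ are independent with laws $\tilde P(x)e^{\jmath(x)}\one\{y_i\in\B(x)\}/c(y_i)$. For every function $\phi$ of $X^n$,
\begin{align}
\tE[\phi\,\one\{y^n\text{ is accepted}\}]=\E_{y^n}[e^{-J}\phi]\prod_ic(y_i).\label{reverse}
\end{align}
Call $y^n$ {\it regular} if $|\tau_n|\le n^{1/3}$ and fewer than $n^{1/4}$ of its letters lie outside $\mathrm{supp}\,Q$. The types of regular words tend uniformly to $Q$.

The Gaussian limit is the Markov chain
\[
\tau\sim\N(0,I),\qquad\xi\mid\tau\sim\N(\Lambda\tau,I-\Lambda^2),\qquad\zeta\mid\xi\sim\N(b^\top\xi,1-r).
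\]
Let $g_s(\xi)$ be the conditional density of $\zeta$ at $s$, and let $\varphi_\omega$ be the $\N(0,\omega)$ density. For feasible $S$, let $f_s$ be the density of $\N(m_s,S)$ with respect to $\N(0,I)$, where $m_s=sb/((1+\rho)\omega)$.

\begin{lem}\label{gauss}
For every feasible $S$, we have $\E[g_s(\xi)f_s(\xi)^{-\rho}]=K(S)\varphi_\omega(s)$. The minimum in (\ref{K}) is attained, and for a minimizing $S$,
\begin{align}
\sup_\tau\E[g_s(\xi)f_s(\xi)^{-1-\rho}\mid\tau]=K\varphi_\omega(s).\label{kkt}
\end{align}
\end{lem}

\begin{lem}\label{local}
Let $s(t_n)\to s$ and $U=J-\ln t_n$. Let $\phi$ be continuous with compact support on $\mathbb R\times\mathbb R^k$, and put $\bar\phi(\xi)=g_s(\xi)\int\phi(z,\xi)\,dz$. Then
\begin{align*}
\sqrt{nV}\,\tE\,\phi(U,\xi_n)&=\E\,\bar\phi(\xi)+o(1),\\
\sqrt{nV}\,\E_{y^n}\phi(U,\xi_n)&=\E[\bar\phi(\xi)\mid\tau=\tau_n]+o(1),
\end{align*}
where the second estimate is uniform over regular words.
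\end{lem}

\subsection{Proof of the Lower Bounds}\label{lower}
We first show that, whenever $s(t_n)\to s$,
\begin{align}
\liminf_{n\to\infty}\sqrt{nV}\,e^{-nE}\,t_n^\rho\,\varepsilon_n(t_n)\ge\Gamma(\rho)K\varphi_\omega(s).\label{tail}
\end{align}
Choose $\delta>0$ smaller than $\tilde P(a_0)$, $\tilde P(a_\pm)$, and $W(\B(a_\pm)|a_0)$. Take any sequence of strategies, and let $\phi\ge0$ be as in Lemma \ref{local}. By (\ref{reverse}),
\[
\tE[\phi(U,\xi_n)N]\le\max_{y^n}\ \E_{y^n}[e^{-U}\phi(U,\xi_n)]\prod_ic(y_i).
\]

Irregular words give $o(n^{-1/2})$ in this maximum. If a word has at least $n^{1/4}$ letters outside $\mathrm{supp}\,Q$, this follows from Condition \ref{c2}. Otherwise $|\tau_n|>n^{1/3}$, and $\xi_n$ has mean $\Lambda\tau_n+o(1)$ and bounded covariance. Chebyshev's inequality then gives $O(n^{-2/3})$. Hence Lemma \ref{local} implies
\begin{align}
\limsup_n\sqrt{nV}\,\tE[\phi(U,\xi_n)N]\le\sup_\tau\E\Bigl[g_s(\xi)\int e^{-z}\phi(z,\xi)\,dz\Bigm|\tau\Bigr].\label{first}
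\end{align}
Under $\E_{y^n}$, a regular word is unbalanced with probability $O(1/n)$, by Chebyshev's inequality and the choice of $\delta$. The same argument thus gives
\begin{align}
\tE[\phi(U,\xi_n)N']=o(n^{-1/2}).\label{unbal}
\end{align}

Take a minimizing $S$. Let $\mu$ be the conditional mean of $N$ given the type of $X^n$, and let $\mu^*=e^{-U}f_s(\xi_n)$. Let $\chi=\chi(U,\xi_n)\in[0,1]$ be a continuous cutoff with compact support. Then
\begin{align*}
e^{-nE}t_n^\rho\,\PP[G>t_n]&=\tE[e^{-\rho U}\one\{G>t_n\}]\\
&\overset{(a)}{\ge}\tE[\chi e^{-\rho U}e^{-\mu}]-o(n^{-1/2})\\
&\overset{(b)}{\ge}\tE[\chi e^{-\rho U}e^{-\mu^*}(1+\mu^*)]-\tE[\chi e^{-\rho U}e^{-\mu^*}N]-o(n^{-1/2}).
\end{align*}
Step $(a)$ applies Theorem \ref{cover} to each type class. Its error terms are controlled by Lemma \ref{local}, (\ref{first}), and (\ref{unbal}), and the types it does not cover have exponentially small probability. Step $(b)$ uses the tangent to $e^{-\mu}$ at $\mu^*$ and the fact that $U$ and $\xi_n$ depend only on the type.

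For $f>0$,
\[
\int e^{-\rho z}e^{-fe^{-z}}(1+fe^{-z})\,dz=\frac{\Gamma(\rho)+\Gamma(1+\rho)}{f^\rho},\qquad
\int e^{-(1+\rho)z}e^{-fe^{-z}}\,dz=\frac{\Gamma(1+\rho)}{f^{1+\rho}}.
\]
Multiply the preceding chain by $\sqrt{nV}$, let $n\to\infty$, and then let $\chi\uparrow1$. By Lemmas \ref{gauss} and \ref{local}, the first term tends to $(\Gamma(\rho)+\Gamma(1+\rho))K\varphi_\omega(s)$. By (\ref{first}) and (\ref{kkt}), the subtracted term is at most $\Gamma(1+\rho)K\varphi_\omega(s)$ in the limit. This proves (\ref{tail}).

{\it The moment.}
Put $t_s=e^{nR+s\sqrt{nV}}$. Then
\[
M_n\ge\int_0^\infty\rho t^{\rho-1}\varepsilon_n(t)\,dt=\sqrt{nV}\int\rho\,t_s^\rho\,\varepsilon_n(t_s)\,ds.
\]
Fatou's lemma and (\ref{tail}) give the lower bound in (\ref{moment}).

{\it The entropy.}
Let $(p_j)$ be the law of any almost surely accepted reproduction. Guessing first the words with $p_j>\theta$ shows that
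\[
\sum_j\min\{p_j,\theta\}\ge\inf_{t\ge0}\bigl(t\theta+\varepsilon_n(t)\bigr).
\]
We combine this with the identity $p^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{p,\theta\}\theta^{\alpha-2}d\theta$. Put $e_n=e^{nE}/\sqrt{nV}$, and substitute $\theta=e_nt_s^{-1-\rho}$ and $t=zt_s$. This gives
\[
\sum_jp_j^\alpha\ge(1-\alpha)\,e_n^\alpha\sqrt{nV}\int\inf_{z\ge0}\Bigl(z+\frac{t_s^\rho\,\varepsilon_n(zt_s)}{e_n}\Bigr)ds.
\]
For fixed $s$, the lower limit of the integrand is at least
\[
\min_{z>0}\bigl(z+\Gamma(\rho)K\varphi_\omega(s)z^{-\rho}\bigr)=\frac{(\Gamma(1+\rho)K\varphi_\omega(s))^\alpha}{1-\alpha}.
\]
To see this, pass to a subsequence on which nearly minimizing points $z_n$ converge in $[0,\infty]$. A finite positive limit is covered by (\ref{tail}). If the limit is $\infty$, the expression diverges. It also diverges if the limit is $0$, by (\ref{tail}) and monotonicity of $\varepsilon_n$.

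Let $I_\alpha=\int\varphi_\omega^\alpha=(2\pi\omega)^{(1-\alpha)/2}\alpha^{-1/2}$. Fatou's lemma now gives
\begin{align}
\HH^D_\alpha(X^n)\ge\frac1\rho\ln\bigl(\Gamma(1+\rho)Ke^{nE}\bigr)+\frac12\ln(nV)+\frac{1+\rho}\rho\ln I_\alpha-o(1).\label{Hlow}
\end{align}

\subsection{Proof of the Upper Bounds}\label{upper}
We show that, for every continuous $\psi\ge0$ of at most polynomial growth,
\begin{align}
\limsup_ne^{-nE}\inf\E[G^\rho\psi(s(G))]\le\Gamma(1+\rho)K\int\psi\,\varphi_\omega,\label{ach}
\end{align}
where the infimum is over strategies.

Take a feasible $S$ with $\Theta:=S-I+\Lambda^2\succ0$. Let $w_s$ be the density of $\N(\Lambda^{-1}m_s,\Lambda^{-1}\Theta\Lambda^{-1})$ with respect to $\N(0,I)$. This law of $\tau$ induces the law $\N(m_s,S)$ of $\xi$, so $\E[w_s(\tau)|\xi]=f_s(\xi)$. For $\eta,L>0$, put $\bar w_s=\eta+\min\{w_s,L\}$.

Draw the guesses independently, the $j$-th with probability proportional to $Q^n(y^n)\bar w_{s(j)}(\tau_n)$. Given $x^n$, the $j$-th guess is accepted with probability
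\begin{align}
e^{-J}\,\frac{\tE[\bar w_{s(j)}(\tau_n)\mid X^n=x^n]}{\tE[\bar w_{s(j)}(\tau_n)]}.\label{rate}
\end{align}
The ratio lies between two positive constants. Hence $T:=Ge^{-J}$ has an exponential tail, uniformly in $n$ and $x^n$.

Consider sequences $x^n$ whose types tend to $\tilde P$ and for which $(\xi_n,\zeta_n)\to(\xi,\zeta)$. By the central limit theorem, the conditional law of $\tau_n$ tends to $\N(\Lambda\xi,I-\Lambda^2)$, which is the law of $\tau$ given $\xi$. For $j=\lceil ze^J\rceil$ with fixed $z>0$, we have $s(j)\to\zeta$. The ratio in (\ref{rate}) therefore tends to
\[
\bar f_\zeta(\xi),\qquad\text{where}\quad\bar f_s(\xi):=\frac{\E[\bar w_s(\tau)|\xi]}{\E\,\bar w_s(\tau)}.
\]
Since $J\to\infty$, bounded convergence gives $\PP[T>z\mid x^n]\to e^{-z\bar f_\zeta(\xi)}$. It follows that, under $\tilde P^n$, the pair $(\zeta_n,T)$ converges in law to $(\zeta,\mathcal E/\bar f_\zeta(\xi))$, where $\mathcal E$ is an independent standard exponential variable.

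All moments of $T$ and $\zeta_n$ are bounded in $n$, and $T^\rho|\ln T|^m$ is bounded near $T=0$ for every $m\ge0$. Uniform integrability thus yields
\[
e^{-nE}\E[G^\rho\psi(s(G))]=\tE\Bigl[T^\rho\psi\Bigl(\zeta_n+\frac{\ln T}{\sqrt{nV}}\Bigr)\Bigr]\to\Gamma(1+\rho)\,\E[\psi(\zeta)\bar f_\zeta(\xi)^{-\rho}].
\]
As $L\to\infty$, $\bar f_s$ tends to $(\eta+f_s)/(1+\eta)$ and stays above $\eta/(1+\eta)$. By dominated convergence and Lemma \ref{gauss}, the last expectation has a limit of at most $(1+\eta)^\rho K(S)\int\psi\varphi_\omega$. Let $\eta\downarrow0$, and let $S$ decrease to a minimizer. Some realization of the random list is at least as good as the average, so (\ref{ach}) follows.

{\it The moment.}
Taking $\psi=1$ in (\ref{ach}) completes the proof of (\ref{moment}).

{\it The entropy.}
The first accepted word is a valid reproduction, and its R\'enyi entropy is $H_\alpha(G)$. For positive weights $\lambda_j$, H\"older's inequality gives
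\begin{align}
\HH^D_\alpha(X^n)\le H_\alpha(G)\le\frac1\rho\ln\E[\lambda_G^{-\rho}]+\ln\sum_j\lambda_j.\label{holder}
\end{align}
Let $\kappa(s)=\varphi_\omega(s)^\alpha+\epsilon/(1+s^2)$ and $\lambda_j=\kappa(s(j))/j$. Since $\kappa$ is bounded and unimodal,
\[
\sum_j\lambda_j\le\sqrt{nV}\,(I_\alpha+\pi\epsilon)+O(1).
\]
Apply (\ref{ach}) with $\psi=\kappa^{-\rho}$, for which $\int\psi\varphi_\omega\le I_\alpha$. Letting $n\to\infty$ and then $\epsilon\downarrow0$ in (\ref{holder}) gives the reverse of (\ref{Hlow}). Together with (\ref{moment}) and the value of $I_\alpha$, this proves (\ref{gap}).

\section{Extension: Guessing with Side Information}\label{ext}
Let $(X_i,Z_i)$ be i.i.d.\ on a finite set, and let the strategy depend on $Z^n$. Write $M_n(z^n)$ and $\HH_n(z^n)$ for the two quantities of Sec.\ \ref{setup} under the conditional law given $z^n$. The optimal moment and the conditional quantity of \cite{SM} are
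\[
M_n=\E\,M_n(Z^n),\qquad\HH^D_\alpha(X^n|Z^n)=\frac1\rho\ln\E\,e^{\rho\HH_n(Z^n)}.
\]

For each $z$ of positive probability, attach a subscript $z$ to the quantities of Sec.\ \ref{results} for the source $P_{X|Z=z}$, restricted to its support. Put
\[
E=\ln\sum_zP_Z(z)e^{E_z},\qquad\tilde P_Z(z)=P_Z(z)e^{E_z-E},\qquad V=\sum_z\tilde P_Z(z)V_z.
\]
Let $\Lambda$ be block diagonal with blocks $\Lambda_z$. Let $b$ have blocks $(\tilde P_Z(z)/V)^{1/2}\,\tE_z[\jmath_zu_z]$. Define $r,\omega,K$ from $b$ and $\Lambda$ as before.

\begin{theorem}\label{side}
Suppose that Condition \ref{c2} holds for every $z$, and that Conditions \ref{c1} and \ref{c3} hold for some $z_0$. Then (\ref{moment}) and (\ref{gap}) hold, with $\HH^D_\alpha(X^n|Z^n)$ in place of $\HH^D_\alpha(X^n)$.
\end{theorem}

\begin{IEEEproof}
The block $z_0$ ensures that $V>0$ and $r<1$. Fix any sequence $z^n$ whose type is within $n^{-2/5}$ of $\tilde P_Z$. We apply Secs.\ \ref{notation}--\ref{upper} conditionally, with the following substitutions.
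\begin{itemize}
\item Replace $nE$, $nR$, and $Q^n$ by $\sum_iE_{z_i}$, $\sum_iR_{z_i}$, and $\prod_iQ_{z_i}$.
\item Form block $z$ of $\xi_n$ and $\tau_n$ by summing over the positions with $z_i=z$ and dividing by the square root of their number.
\item Apply Theorem \ref{cover} to the positions with $z_i=z_0$, after conditioning on the source letters elsewhere.
\end{itemize}
The letters remain independent, and the Gaussian limit is the one defined by the new $b$ and $\Lambda$. For regular words, the deviation of the type of $z^n$ changes the means in Appendix \ref{applocal} by $O(n^{-2/5}n^{1/3})=o(1)$. The block $z_0$ alone supplies the bound (\ref{cf}). The conclusions therefore hold for $M_n(z^n)$ and $\HH_n(z^n)$, uniformly over such $z^n$.

For arbitrary $z^n$, guessing from $\prod_iQ_{z_i}$ gives $M_n(z^n)=O(\prod_ie^{E_{z_i}})$. Inequality (\ref{holder}), with $\lambda_j=1/j$ for $j\le|\hat{\mathcal X}|^n$, gives $e^{\rho\HH_n(z^n)}=O(n^\rho)M_n(z^n)$. Finally, $P_Z^n(z^n)\prod_ie^{E_{z_i}}=e^{nE}\tilde P_Z^n(z^n)$. The excluded sequences have $\tilde P_Z^n$-probability $e^{-\Omega(n^{1/5})}$, so they do not affect either average.
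\end{IEEEproof}

\appendix

\subsection{Proof of Lemma \ref{gauss}}\label{appgauss}
Completing the square gives
\begin{align}
(1+\rho)|\xi|^2+\frac{(s-b^\top\xi)^2}{1-r}=(\xi-m_s)^\top A(\xi-m_s)+\frac{s^2}\omega.\label{square}
\end{align}
The first assertion is then a Gaussian integral with precision matrix $B:=A-\rho S^{-1}$.

The feasible set contains $I$. On it, $S\succ\rho A^{-1}$ and $0\prec B\preceq A$. Thus $K(S)$ diverges if $S$ becomes unbounded or $B$ becomes singular, and a minimizer exists.

Put $C=A-(1+\rho)S^{-1}=B-S^{-1}$. The gradient of $(2/\rho)\ln K(S)$ is
\[
\nabla=S^{-1}(S-B^{-1})S^{-1}=S^{-1}B^{-1}C.
\]
It vanishes only at $S=(1+\rho)A^{-1}=I-bb^\top/((1+\rho)\omega)$.

At a constrained minimizer, put $\Theta=S-I+\Lambda^2\succeq0$. Every positive semidefinite direction is feasible, and so is $-\Theta$. Hence $\nabla\succeq0$ and $\nabla\Theta=0$. The two expressions for $\nabla$ show that $C\succeq0$ and $C\Theta=0$.

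By (\ref{square}), $g_sf_s^{-1-\rho}$ is proportional to $\exp(-\frac12(\xi-m_s)^\top C(\xi-m_s))$. Let $H$ be its convolution with $\N(0,I-\Lambda^2)$. Since $C\succeq0$, the function $H$ is maximal at $m_s$. Since $C\Theta=0$, it is constant on $m_s+\mathrm{range}\,\Theta$. Its maximum therefore equals its mean under $\N(m_s,\Theta)$. This is the mean of $g_sf_s^{-1-\rho}$ under $\N(m_s,S)$, namely $\E[g_sf_s^{-\rho}]=K\varphi_\omega(s)$. The conditional expectation in (\ref{kkt}) is $H(\Lambda\tau)$, so the lemma follows.

\subsection{Proof of Lemma \ref{local}}\label{applocal}
We use the classical Fourier method for local limit theorems \cite{Stone,Breiman}. Write
\[
\frac{\jmath(X)-R}{\sqrt V}=b^\top u(X)+e(X).
\]
The residual $e(X)$ is centered, has variance $1-r$, and is orthogonal to $u(X)$. It is therefore orthogonal to $v(Y)$, which gives $\tE[e(X)|Y]=0$.

Consequently, under $\E_{y^n}$ with $y^n$ regular, the mean and covariance of $(\zeta_n,\xi_n)$ differ by $o(1)$ from those of $(\zeta,\xi)$ given $\tau=\tau_n$. Under $\tE$ they equal those of $(\zeta,\xi)$. The summands are independent and bounded. In both cases, the characteristic function thus differs from the Gaussian one by $o(1)$ at each point, uniformly over regular words.

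For $(\theta,\vartheta)$ in a fixed compact subset of $\mathbb R\times\mathbb R^k$, and under either law,
\begin{align}
\bigl|\E\,e^{i\theta U+i\vartheta^\top\xi_n}\bigr|\le C_0e^{-c_0n\theta^2}\label{cf}
\end{align}
for some constants $C_0,c_0>0$. Indeed, a positive fraction of the letter laws charge both $a_0$ and $a_+$. For small $|\theta|$, each of their factors has modulus at most
\[
\exp\Bigl(-c_1\bigl(\theta(\jmath(a_+)-\jmath(a_0))+O(n^{-1/2})\bigr)^2\Bigr).
\]
For $|\theta|$ bounded away from zero and large $n$, Condition \ref{c3} and compactness show that a positive fraction of the factors have modulus bounded away from one. These two bounds give (\ref{cf}).

Fix a strictly positive function $\Psi$ on $\mathbb R^{k+1}$ that is a product of integrable functions of one variable with compactly supported Fourier transforms. A sum of two Fej\'er kernels with incommensurable widths serves for each factor.

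Suppose first that $|\phi|$ is at most a multiple of $\Psi$ and that $\hat\phi$ has compact support. Fourier inversion gives
\[
\sqrt{nV}\,\E\,\phi(U,\xi_n)=\frac1{(2\pi)^{k+1}}\int\hat\phi\Bigl(\frac\theta{\sqrt{nV}},\vartheta\Bigr)\,\E\,e^{i\theta(\zeta_n-s(t_n))+i\vartheta^\top\xi_n}\,d\theta\,d\vartheta.
\]
By (\ref{cf}) and dominated convergence, we may replace the two factors by $\hat\phi(0,\vartheta)$ and the Gaussian characteristic function, at a cost $o(1)$. Inverting again gives the asserted formulas.

Now let $\phi$ be continuous with compact support. Convolve $\phi/\Psi$ with a narrow Fej\'er kernel, and multiply the result by $\Psi$. This gives a function $\phi_\epsilon$ of the preceding kind with $|\phi-\phi_\epsilon|\le\epsilon\Psi$. Apply the formulas to $\phi_\epsilon$ and $\Psi$. Since $\bar\Psi$ is bounded, letting $\epsilon\downarrow0$ finishes the proof.

\subsection{Proof of Theorem \ref{erasure}}
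Let $\ell$ be the number of unerased letters. Then $\E\,q^{\rho\ell}=(\beta+(1-\beta)q^\rho)^n$. The normalized moment of a strategy is the mean of $\E[(Gq^{-\ell})^\rho\mid\ell]$ under the binomial law tilted by $q^{\rho\ell}$. Under that law, $\ell/n$ converges in probability to a point of $(0,1)$.

{\it The case $q=2$.}
Independent uniform guesses give the upper bound. For the converse, condition on $\ell$, with $\ell/n$ in a compact subset of $(0,1)$, and let $t=z2^\ell$ for fixed $z>0$. Let $\mathcal D$ be the event that between one third and two thirds of the unerased letters are ones. Its probability tends to one, and on it Theorem \ref{cover} applies with a fixed $\delta\le1/4$.

Every word is accepted with probability $2^{-\ell}$, whatever the erased set is. Hence $\E N\le z$, and the erased set remains uniform given acceptance. On $\mathcal D$, an unbalanced accepted word has fractions of ones on the erased and unerased positions that differ by at least $1/12$. Given acceptance, this has probability $O(1/n)$. Therefore $\E[N'\one_{\mathcal D}]=o(1)$.

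Averaging (\ref{eqcover}) over types and using Jensen's inequality gives $\PP[G>z2^\ell\mid\ell]\ge e^{-z}-o(1)$. Fatou's lemma now yields the lower bound $\int_0^\infty\rho z^{\rho-1}e^{-z}dz=\Gamma(1+\rho)$.

{\it The case $q\ge3$.}
A block of dimension $m$ is the list $(y_0+\mathsf Mw)_{w\in\mathbb F_q^m}$, where $y_0\in\mathbb F_q^n$ and $\mathsf M\in\mathbb F_q^{n\times m}$ are independent and uniform. Fix $x^n$, and define the mass of a list as its length times $q^{-\ell}$.

The words of a block are uniform and pairwise independent. By the second moment inequality, any part of a block with mass $\mu$ fails with probability at most
\begin{align}
\frac1{1+\mu}\le e^{-\mu+\mu^2/2}.\label{partial}
\end{align}

For a whole block, let $\Delta$ be the size of the kernel of $\mathsf M$ restricted to the unerased rows. The block succeeds with probability $\mu\,\E[1/\Delta]$, and $\E\Delta\le1+\mu$. Since $\Delta$ is a power of $q$, we have $1/\Delta\ge1-(\Delta-1)/q$. A whole block with $\mu\le1/4$ therefore fails with probability at most
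\begin{align}
1-\mu+\frac{\mu^2}3\le e^{-\mu-\mu^2/12}.\label{whole}
\end{align}

Fix an integer $L>\max\{12q^4,\rho\}$. Start with $L$ independent uniform guesses. Then, for $m=0,1,\dots$, fill the indices in $(Lq^m,Lq^{m+1}]$ with $L(q-1)$ independent blocks of dimension $m$.

Let $t$ be an index in stage $m\ge1$, and put $z=tq^{-\ell}$. Every block so far has mass at most $z/L$. Stage $m-1$ contains at least $L$ blocks of mass at least $z/(Lq^2)$. By (\ref{partial}) and (\ref{whole}),
\[
\PP[G>t\mid x^n]\le
\begin{cases}
\exp\bigl(-z-z^2/(24Lq^4)\bigr), & z\le L/4,\\[2pt]
\bigl(1+z/(Lq^2)\bigr)^{-L}, & z>L/4.
\end{cases}
\]
Integrate against $\rho z^{\rho-1}$. The second range contributes an amount that is exponentially small in $L$. Thus $\E[(Gq^{-\ell})^\rho\mid x^n]$ is bounded in $\ell$, and its upper limit as $\ell\to\infty$ is at most
\[
\Gamma(1+\rho)-\frac{\rho\,\Gamma(2+\rho)}{24Lq^4}+o(1/L).
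\]
This is strictly less than $\Gamma(1+\rho)$ for large $L$.

\end{document}
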